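\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\numberwithin{equation}{section}

\title{The gain from synchronizing crises\\ of weakly controlled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article deals with the long-run time crisis problem for $N\ge2$ uncoupled oscillators. Each one has an exponentially stable cycle that leaves its own constraint set once per period, transversally, and a control of small amplitude $\eps$ that acts on its phase. The controls change each individual crisis rate by $O(\eps)$ only. We ask how much can be saved by making the crises overlap. For almost all frequencies and crisis durations, the saving is $\eps(\log 1/\eps)^{N-1}$, up to powers of $\log\log1/\eps$. For all frequencies and almost all durations, it is at least $\eps(\log1/\eps)^{(N-1)/2}$, up to such powers. For two oscillators with a badly approximable frequency ratio and almost all durations, we find an exact equivalent, of order $\eps\sqrt{\log1/\eps}$. The proofs relate the sensitivity of the time of crisis to the discrepancy of Kronecker sequences.
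\end{abstract}

\section{Introduction}

Let $\dot x=f(x,u)$ be a controlled system and let $K$ be a closed subset of its state space. The \emph{time crisis problem} over $[0,T]$ reads
\begin{equation}\label{TC}
V_T:=\inf_{u(\cdot)}\int_0^T\mathds{1}_{K^c}(x_u(t))\dd t.\tag{TC}
\end{equation}
It goes back to Doyen and Saint-Pierre \cite{DSP}. When crises keep coming back, the relevant quantity is the \emph{crisis rate} $\limsup_{T\to\infty}V_T/T$.

For trajectories that cross $\partial K$ transversally, first-order optimality conditions were given in \cite{BR16}, and second-order conditions by Bayen and Pfeiffer \cite{BP}. Transversality was weakened in \cite{BBR}, and an oscillating prey-predator model is treated in \cite{BR19}. Our starting point is a relation in \cite[Lemma 4.8]{BP}: the Hamiltonian $p\cdot f$ is constant between crossing times and jumps by exactly one at each of them.

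Suppose that the system consists of uncoupled parts, each with its own constraint, and that a crisis occurs whenever at least one constraint is violated. The Hamiltonian is then a sum. As long as the trajectory avoids the corners of $K$, each term is a counter: it records the number of crises that one part opens, minus the number that it closes. With a single constraint, this counter stays in $\{-1,0,1\}$. With several constraints, one part can open a crisis that another one closes, and the counters may become large. Since the costate measures the value of the control, a weak control might then be worth much more than its amplitude. This leads to the question: \emph{how much is gained by synchronizing the crises of independent systems?}

We answer it for $N\ge2$ stable oscillators with controls of amplitude $\eps$, under Assumptions (H1)--(H3) below. Let $\omega_i$ be the frequency of the $i$-th oscillator and $a_i$ the fraction of its period during which its constraint holds. Independent crises would give the rate $1-a_1\cdots a_N$. Let $\G(\eps)$ be the amount by which the optimal rate is smaller, and let $L:=\log(1/\eps)$. We prove the following.
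\begin{itemize}
\item For almost every $\omega$ and almost every $a$, $\G(\eps)=\eps L^{N-1}(\log L)^{O(1)}$ (Theorem \ref{thm-typical}). Each additional oscillator thus contributes a logarithm.
\item For every $\omega$ and almost every $a$, $\G(\eps)\ge c\,\eps L^{(N-1)/2}(\log L)^{-5}$ for small $\eps$ (Theorem \ref{thm-all}).
\item If $N=2$ and $\omega_2/\omega_1$ is badly approximable, then for almost every $a$ the gain has an explicit equivalent of order $\eps\sqrt L$ (Theorem \ref{thm-two}). The exponent of $L$ in the previous bound is therefore sharp for $N=2$.
\end{itemize}
In the last case, locking the phases on a nearby resonance by a constant detuning gains only $O(\eps)$ (Remark \ref{rem-lock}). The factor $\sqrt L$ comes from using about $L$ resonances at the same time.

We know of no earlier work on this question. Phase reduction \cite{Guck} is the usual tool in the optimal entrainment of oscillators \cite{HTHK}, and invariant measures are classical in long-run control \cite{GR}. The closest results concern rotations without optimization. Galatolo and Sorrentino \cite{GS} prove H\"older stability of invariant measures under perturbation, and our Lemma \ref{lem-coupling} is of that kind. Grepstad and Larcher \cite{GL} study the time that a linear flow spends in a polygon. Our upper bound uses the discrepancy theorems of Khintchine and Beck \cite{Khi,Beck94}. The exponent $(N-1)/2$ is the one in Roth's theorem \cite{Roth}, whose idea of summing over dyadic shapes we borrow. Gaussian fluctuations of size $\sqrt{\log}$ for quadratic rotations, with variances given by zeta values, are due to Beck \cite{Beck14}.

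Section \ref{sec-form} states the assumptions, and Section \ref{sec-ref} turns \eqref{TC} into a problem on invariant measures of a torus. Section \ref{sec-N} contains the estimates for $N$ oscillators, and Section \ref{sec-two} the exact asymptotics for two.

\section{Formulation of the problem and assumptions}\label{sec-form}

We write $\T=\R/\Z$ and $e_k(y)=e^{2\pi\mathrm{i}k\cdot y}$. The maximum norm is denoted by $|\cdot|$, the distance from a real number to $\Z$ by $\|\cdot\|$, and the norm of $L^p(\T^N)$ by $\|\cdot\|_p$. Throughout, $\eps>0$ is small and $L=\log(1/\eps)$. Positive constants $c,C$ may depend on the data, but not on $\eps$.

Fix $N\ge2$ and consider
\begin{equation}\label{sys}
\dot x_i=f_i(x_i)+\eps u_i\,h_i(x_i),\qquad x_i\in\R^{n_i},\quad |u_i|\le1,\quad i=1,\dots,N,
\end{equation}
with measurable controls, a fixed initial condition, and
\[
K:=\{x\;;\;g_i(x_i)\le0,\ 1\le i\le N\}.
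\]
The maps $f_i,h_i,g_i$ are of class $C^\infty$, and $f_i,h_i$ have linear growth. We make three assumptions for each $i$.

\medskip\noindent
(H1) The field $f_i$ has an exponentially stable periodic orbit $\Gamma_i$ of minimal period $1/\omega_i$, whose basin of attraction contains $x_i(0)$.

\medskip\noindent
Parametrize $\Gamma_i$ by $\gamma_i:\T\to\R^{n_i}$ with $\omega_i\gamma_i'=f_i(\gamma_i)$. The \emph{asymptotic phase} \cite{Guck} is the smooth map $\vartheta_i$ from the basin to $\T$ such that $\vartheta_i\circ\gamma_i=\mathrm{id}$ and $\nabla\vartheta_i\cdot f_i=\omega_i$.

\medskip\noindent
(H2) The function $g_i\circ\gamma_i$ has exactly two zeros, and both are simple.

\medskip\noindent
(H3) The phase response $Z_i:=(\nabla\vartheta_i\cdot h_i)\circ\gamma_i$ satisfies $b_i:=\int_\T|Z_i|>0$.

\medskip
We choose the origin of each phase so that $\{g_i\circ\gamma_i\le0\}=[-a_i/2,a_i/2]$, with $a_i\in(0,1)$. Let $B\subset\T^N$ be the product of these arcs, $\chi:=\mathds 1_B$, and $\bar\chi:=a_1\cdots a_N$. If $V_T(\eps)$ is the value of \eqref{TC} for \eqref{sys}, the \emph{gain} is
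\[
\G(\eps):=1-\bar\chi-\limsup_{T\to\infty}\frac{V_T(\eps)}T .
\]
When the $\omega_i$ are rationally independent, $1-\bar\chi$ is the crisis rate without control, by Weyl's theorem. In general it is the mean of that rate over the initial phases.

The Fourier coefficients of $\chi$ are real and even:
\[
\hat\chi(k)=\prod_{i=1}^N\frac{\sin\pi k_ia_i}{\pi k_i},
\]
where a factor with $k_i=0$ is read as $a_i$. For an integer vector $k$ of any length, put $r(k):=\prod_i\max(1,|k_i|)$. For $k\in\Z^N$, put $\sigma_k(a):=r(k)|\hat\chi(k)|\le1$. The integral $\int_0^1|\sin\pi nt|^{-3/4}\dd t$ is finite and does not depend on the integer $n\neq0$. Hence
\begin{equation}\label{negmom}
\sup_{k\in\Z^N}\int_{(0,1)^N}\sigma_k(a)^{-3/4}\dd a<\infty .
\end{equation}

\section{Reformulation of the time crisis problem}\label{sec-ref}

\subsection{Reduction to the phases}

A Lipschitz path $y$ in $\T^N$ is called \emph{$\eps$-admissible} if $|\dot y_i-\omega_i|\le\eps b_i$ almost everywhere, for all $i$. Counting the turns of $y_i$, we see that for every arc $I\subset\T$,
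\begin{equation}\label{marginal}
\int_0^T\mathds 1_I(y_i(t))\dd t\le(1+C\eps)|I|\,T+C .
\end{equation}
Let $S_T(\eps)$ be the supremum of $\int_0^T\chi(y(t))\dd t$ over $\eps$-admissible paths with free initial point. It is subadditive in $T$, so we may define
\[
G(\eps):=\lim_{T\to\infty}\frac{S_T(\eps)}T-\bar\chi .
\]

\begin{prop}\label{prop-red}
Under {\rm(H1)--(H3)}, one has
\[
G(\eps-C\eps^2)-C\eps\le\G(\eps)\le G(\eps+C\eps^2)+C\eps .
\]
\end{prop}

\begin{proof}
Consider one oscillator and omit its index. In a neighbourhood of $\Gamma$, the free flow halves the distance to $\Gamma$ in a fixed time. By Gronwall's lemma, a controlled trajectory enters this neighbourhood, and its distances to $\Gamma$ at multiples of that time then satisfy $d_{m+1}\le d_m/2+C\eps$. So there is a time $t_0$, depending on $\eps$ but not on the control, after which $\theta:=\vartheta(x)$ satisfies
\[
|x-\gamma(\theta)|\le C\eps,\qquad \dot\theta=\omega+\eps uZ(\theta)+O(\eps^2).
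\]
Lift $\theta$ to $\R$ and set $t_m:=t_0+m/\omega$. Then
\begin{equation}\label{incr}
\frac{\theta(t_{m+1})-\theta(t_m)}{t_{m+1}-t_m}
=\omega+\eps\int_0^1Z(\theta(t_m)+s)\,u(t_m+s/\omega)\dd s+O(\eps^2).
\end{equation}
Interpolating each phase affinely between its times $t_m$ therefore gives an $(\eps+C\eps^2)$-admissible path $y$.

Conversely, let $y$ be $(\eps-C\eps^2)$-admissible, with $y(t_0)=\theta(t_0)$. On $[t_m,t_{m+1}]$, use the control
\[
u(t)=\lambda_m\operatorname{sign}Z\big(\theta(t_m)+\omega(t-t_m)\big).
\]
By \eqref{incr} and the intermediate value theorem, we can choose the numbers $\lambda_m\in[-1,1]$ successively so that $\theta(t_{m+1})=y(t_{m+1})$. The condition at $t_0$ does not affect long-run averages, because any two points of $\T^N$ are joined by an admissible path in time $C/\eps$.

In both constructions $|y-\theta|\le C\eps$. By (H2), we have $\mathds 1_K(x(t))=\chi(y(t))$ unless some $y_i(t)$ is within $C\eps$ of $\pm a_i/2$. By \eqref{marginal}, such times have upper density $O(\eps)$.
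\end{proof}

None of our three theorems is affected by replacing $\eps$ with $\eps\pm C\eps^2$ or by adding $O(\eps)$. It is thus enough to prove them for $G$.

\begin{rem}
Apply \eqref{marginal} to $[-a_i/2,a_i/2]$ and to its complement. Whatever the control, the $i$-th constraint holds during a long-run proportion $a_i+O(\eps)$ of the time. Any larger gain must come from correlation between the crises.
\end{rem}

\subsection{Invariant measures}

A \emph{feedback} is a Lipschitz vector field $v$ on $\T^N$ with $|v_i-\omega_i|\le\eps b_i$ for all $i$. Let $\M_\eps$ be the set of probability measures that are invariant under the flow of some feedback. By \eqref{marginal}, their one-dimensional marginals have densities at most $2$. If $\mu$ is invariant under $v$ and $w$ is smooth, then $\int v\cdot\nabla w\dd\mu=0$, so that
\begin{equation}\label{dual}
-\int\omega\cdot\nabla w\dd\mu=\int(v-\omega)\cdot\nabla w\dd\mu\le\eps\sum_ib_i\int|\partial_iw|\dd\mu .
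\end{equation}

\begin{lem}\label{lem-LP}
One has $G(\eps)=\sup_{\mu\in\M_\eps}\mu(B)-\bar\chi$.
\end{lem}

\begin{proof}
Averaging over initial points with law $\mu\in\M_\eps$ gives $S_T(\eps)\ge T\mu(B)$.

For the converse, take paths that realize $S_T(\eps)$ up to $1$. Along a sequence $T\to\infty$, the images under $y$ of $\dd t/T$ and $\dot y\dd t/T$ converge weakly to a probability measure $\mu$ and a vector measure $m$. These satisfy $\operatorname{div}m=0$ and $|m_i-\omega_i\mu|\le\eps b_i\mu$. By \eqref{marginal}, $\mu(\partial B)=0$, and so $\mu(B)=\lim S_T(\eps)/T$. Let $\mu^t$ and $m^t$ be the convolutions with the heat kernel. Then $m^t/\mu^t$ is a feedback that preserves $\mu^t$, and $\mu^t(B)\to\mu(B)$ as $t\to0$.
\end{proof}

The lower bounds of Section \ref{sec-N} use two families of invariant measures. For an integer $Q\ge 1$ such that $k\cdot\omega\ne0$ whenever $0<|k|\le Q$, define the real trigonometric polynomials
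\begin{equation}\label{Pi}
P_i:=\sum_{0<|k|\le Q}\kappa_Q(k)\frac{k_i\hat\chi(k)}{k\cdot\omega}\,e_k,
\qquad \kappa_Q(k):=\prod_{j=1}^N\Big(1-\frac{|k_j|}Q\Big).
\end{equation}

\begin{lem}\label{lem-test}
{\rm(i)} If $k\in\Z^N$ and $k_i\ne0$, then
\[
G(\eps)\ge\frac{|\hat\chi(k)|}2\min\Big(1,\frac{\eps b_i|k_i|}{|k\cdot\omega|}\Big),
\]
where the minimum is $1$ if $k\cdot\omega=0$.

{\rm(ii)} If $\eps b_i\sum_{0<|k|\le Q}|k|/|k\cdot\omega|\le1$, then $G(\eps)\ge\frac12\eps b_i\|P_i\|_1$.
\end{lem}

\begin{proof}
Let $F$ and $\phi$ be real trigonometric polynomials such that
\[
|F|\le1,\qquad|\phi|\le\tfrac12,\qquad\int\phi=0,\qquad
\omega\cdot\nabla\phi+\tfrac12\eps b_i\,\partial_iF=0 .
\]
Set $v_i=\omega_i+\eps b_iF/(2+2\phi)$ and $v_j=\omega_j$ for $j\ne i$. This is a feedback, and $\operatorname{div}((1+\phi)v)=0$. Hence $(1+\phi)\dd y\in\M_\eps$ and $G(\eps)\ge\int\chi\phi$.

For (i), let $\lambda$ be the minimum in the statement, and take
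\[
\phi=\tfrac\lambda2\operatorname{sign}(\hat\chi(k))\cos(2\pi k\cdot y),
\qquad F=-\frac{2\,k\cdot\omega}{\eps b_ik_i}\,\phi .
\]
For (ii), let $F$ be the convolution of $-\operatorname{sign}P_i$ with the Fej\'er kernel, whose coefficients are $\kappa_Q(k)$. Set $\hat\phi(k)=-\frac12\eps b_ik_i\hat F(k)/(k\cdot\omega)$ for $0<|k|\le Q$, and $\hat\phi(k)=0$ otherwise. The assumption gives $|\phi|\le1/2$, and Parseval's identity gives $\int\chi\phi=\frac12\eps b_i\|P_i\|_1$.
\end{proof}

\section{Estimates of the gain: case of several oscillators}\label{sec-N}

\subsection{An upper bound by counting crossing times}

For almost every $y$, the line $t\mapsto y+t\omega$ meets $\partial B$ only in the interior of its facets. Let $\mathcal N_i(y,s)$ be the number of exits from $B$, minus the number of entries, through the two facets of index $i$ during $(0,s)$. Increasing $y_i$ by a small amount $z$ advances each of these crossings by $z/\omega_i$. The function $y\mapsto\int_0^s\chi(y+t\omega)\dd t$ is therefore Lipschitz, with
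\begin{equation}\label{count}
\partial_i\int_0^s\chi(y+t\omega)\dd t=-\frac{\mathcal N_i(y,s)}{\omega_i}\quad\text{for a.e. }y .
\end{equation}
The integers $\mathcal N_i$ are the counters of the introduction, computed along the free motion. For $\Lambda>0$, put
\[
D(\Lambda):=\sup_{i,\;s\le\Lambda}\|\mathcal N_i(\cdot,s)\|_\infty,\qquad
E(\Lambda):=\sup_y\Big|\frac1\Lambda\int_0^\Lambda\chi(y+t\omega)\dd t-\bar\chi\Big| .
\]

\begin{prop}\label{prop-upper}
One has $G(\eps)\le C\eps(1+D(\Lambda))+E(\Lambda)$, with $C$ independent of $\Lambda$.
\end{prop}

\begin{proof}
Let $\psi$ be the convolution of $\chi$ with a smooth probability density supported in $[-\eps,\eps]^N$. For $\mu\in\M_\eps$, the bound on the marginals gives $\int|\chi-\psi|\dd\mu\le C\eps$. Define
\[
w(y):=\frac1\Lambda\int_0^\Lambda\!\!\int_0^s\psi(y+t\omega)\dd t\dd s .
\]
By \eqref{count}, $|\partial_iw|\le D(\Lambda)/\omega_i$. Moreover,
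\[
\psi(y)+\omega\cdot\nabla w(y)=\frac1\Lambda\int_0^\Lambda\psi(y+s\omega)\dd s\le\bar\chi+E(\Lambda).
\]
Integrate against $\mu$, and use \eqref{dual} and Lemma \ref{lem-LP}.
\end{proof}

\subsection{Almost all frequencies}

\begin{thm}\label{thm-typical}
For almost every $\omega\in(0,\infty)^N$, there is a set $A_\omega\subset(0,1)^N$ of full measure with the following property. Every system satisfying {\rm(H1)--(H3)}, with frequencies $\omega$ and with $a\in A_\omega$, satisfies for all small $\eps$
\[
c\,\eps L^{N-1}(\log L)^{-4}\le\G(\eps)\le C\eps L^{N-1}(\log L)^2 .
\]
The upper bound holds for every $a\in(0,1)^N$.
\end{thm}

We need two arithmetic results. For $\alpha\in\R^d$, let
\[
\Delta(\alpha,M):=\sup_{J,\;n\le M}\big|\#\{1\le m\le n\;;\;m\alpha\in J\}-n|J|\big|,
\]
where $J$ ranges over the products of arcs in $\T^d$. The theorems of Khintchine \cite{Khi} for $d=1$ and of Beck \cite{Beck94} for $d\ge2$ imply that
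\begin{equation}\label{beck}
\Delta(\alpha,M)=O\big((\log M)^d(\log\log M)^2\big)\quad\text{for almost every }\alpha\in\R^d .
\end{equation}
The second result provides a good resonance below each of the scales $R_s:=2^{2^s}$, $s\in\mathbb N$.

\begin{lem}\label{lem-res}
For almost every $\alpha\in\R^d$ and all large $s$, there is $l\in\{1,\dots,R_s\}^d$ such that $r(l)\|l\cdot\alpha\|\le s^22^{-sd}$.
\end{lem}

\begin{proof}
Let $d\ge2$ and let $\alpha$ be uniform on $\T^d$. Let $X$ be the number of primitive solutions $l$. Distinct primitive vectors with positive entries are linearly independent, so the variables $l\cdot\alpha$ are uniform on $\T$ and pairwise independent. Thus $\operatorname{Var}X\le\mathbb EX$. Every vector is a multiple of a primitive one, so for large $s$
\[
\mathbb EX=2s^22^{-sd}\sum_{l\text{ primitive}}\frac1{r(l)}\ge2s^22^{-sd}\,\frac{(\log R_s)^d}{\zeta(d)}\ge cs^2 .
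\]
Chebyshev's inequality gives $\mathbb P(X=0)\le Cs^{-2}$, and the Borel--Cantelli lemma applies.

Let $d=1$. Denote by $c_j$ the partial quotients of $\alpha$ and by $q_j$ the denominators of its convergents. For almost every $\alpha$, L\'evy's theorem gives $q_n^{1/n}\to e^{\pi^2/(12\log2)}<4$, and Philipp's theorem \cite{Phi} gives
\[
\liminf_{n\to\infty}\frac{\log\log n}n\max_{j\le n}c_j=\frac1{\log2}.
\]
Take $n=2^{s-1}$ and $l=q_{j-1}$, where $j\le n$ maximizes $c_j$. Then $l\le R_s$ and $l\|l\alpha\|\le1/c_j\le s^22^{-s}$ for large $s$.
\end{proof}

In the rest of this section, $s$ is the integer determined from $\eps$ by
\begin{equation}\label{scale}
R_s^{-8N}<\eps\le R_s^{-4N}.
\end{equation}
Thus $2^s$ is of order $L$, and $s$ is of order $\log L$.

\begin{proof}[Proof of Theorem \ref{thm-typical}]
Let $\alpha^i:=(\omega_j/\omega_i)_{j\ne i}\in\R^{N-1}$. For almost every $\omega$, all these vectors satisfy \eqref{beck} and the conclusion of Lemma \ref{lem-res}.

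Consider the successive times at which $y_i+t\omega_i$ passes through one endpoint of $[-a_i/2,a_i/2]$. At these times, the other coordinates run through a translate of the sequence $(m\alpha^i)_m$. A passage is a crossing of $\partial B$ exactly when they lie in the product of the other arcs. The numbers of passages through the two endpoints differ by at most one. Hence
\[
D(\Lambda)\le1+2\max_i\Delta(\alpha^i,\omega_i\Lambda+1).
\]
Next, write $t=(m+z)/\omega_1$ with $z\in[0,1)$, and sum over $m$ for fixed $z$. This gives $\Lambda E(\Lambda)\le C+C\Delta(\alpha^1,\omega_1\Lambda+1)$. The upper bound follows from Proposition \ref{prop-upper} with $\Lambda=1/\eps$.

For the lower bound, take $l$ from Lemma \ref{lem-res} applied to $\alpha^1$. Let $m$ be the integer nearest to $l\cdot\alpha^1$, and put $k^s:=(-m,l)$. The entries of $l$ and $\alpha^1$ are positive and $\|l\cdot\alpha^1\|\to0$, so $1\le m\le CR_s$ for large $s$. Lemma \ref{lem-test}(i) with $i=1$ and \eqref{scale} yield
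\[
G(\eps)\ge c\,\sigma_{k^s}(a)\min\Big(R_s^{-N},\frac{\eps}{r(l)\|l\cdot\alpha^1\|}\Big)
\ge c\,\sigma_{k^s}(a)\,\eps\,2^{s(N-1)}s^{-2}.
\]
The vectors $k^s$ depend only on $\omega$. By \eqref{negmom}, the set $\{a\;;\;\sigma_{k^s}(a)<s^{-2}\}$ has measure at most $Cs^{-3/2}$. Almost every $a$ belongs to only finitely many of these sets, which proves the lower bound.
\end{proof}

\subsection{Arbitrary frequencies}

The previous lower bound uses one unusually good resonance. We now show that the gain is superlinear even when none is available.

\begin{thm}\label{thm-all}
For every $\omega\in(0,\infty)^N$, there is a set $A'_\omega\subset(0,1)^N$ of full measure with the following property. Every system satisfying {\rm(H1)--(H3)}, with frequencies $\omega$ and with $a\in A'_\omega$, satisfies for all small $\eps$
\[
\G(\eps)\ge c\,\eps L^{(N-1)/2}(\log L)^{-5},
\]
and moreover $\limsup_{\eps\to0}\G(\eps)/(\eps L^{(N-1)/2})>0$.
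\end{thm}

The proof bounds $\|P_i\|_1$ from below by comparing $\|P_i\|_2$ with $\|P_i\|_4$. Define
\[
\Sigma(Q)^2:=\sum_{0<|k|\le Q}\frac{|k|^2}{r(k)^2(k\cdot\omega)^2}.
\]

\begin{lem}\label{lem-L4}
Let $Q$ be large, with $k\cdot\omega\ne0$ for $0<|k|\le2Q$. Then, for the polynomials \eqref{Pi},
\[
\|P_i\|_4\le C\,\Sigma(2Q)\qquad\text{and}\qquad\Sigma(2Q)\ge c\,(\log Q)^{(N-1)/2},
\]
with constants depending only on $\omega$.
\end{lem}

\begin{proof}
We may take $i=1$. Write $k=(m,l)\in\Z\times\Z^{N-1}$. For a vector $\mathbf j$ of $N-1$ nonnegative integers, let $[\mathbf j]$ be the sum of its entries, and let
\[
\delta_{\mathbf j}:=\min\big\{|k\cdot\omega|\;;\;0<|k|\le2Q,\ |l_p|<2^{j_p+1}\text{ for all }p\big\}.
\]
Bound $\delta_{\mathbf j}^{-2}$ by the sum of $(k\cdot\omega)^{-2}$ over the same set, and exchange the summations. Since $1/r(l)\le|k|/r(k)$, we get
\begin{equation}\label{shapes}
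\sum_{\mathbf j}4^{-[\mathbf j]}\delta_{\mathbf j}^{-2}\le C\sum_{0<|k|\le2Q}\frac1{r(l)^2(k\cdot\omega)^2}\le C\,\Sigma(2Q)^2 .
\end{equation}

By the pigeonhole principle, there is $l\ne0$ with $|l_p|\le2^{j_p}$ for all $p$ and $\|l\cdot\alpha^1\|\le2^{-[\mathbf j]}$. If all $2^{j_p}$ are at most $cQ$, with $c$ small, then $|l|$ and the integer nearest to $l\cdot\alpha^1$ have modulus at most $2Q$. So $\delta_{\mathbf j}\le\omega_12^{-[\mathbf j]}$ for at least $c(\log Q)^{N-1}$ vectors $\mathbf j$. With \eqref{shapes}, this proves the second inequality.

Let $P_{\mathbf j}$ be the part of $P_1$ whose frequencies satisfy $\lfloor2^{j_p-1}\rfloor\le|l_p|<2^{j_p}$ for all $p$. Its coefficients are bounded by $C2^{-[\mathbf j]}/|k\cdot\omega|$. The numbers $k\cdot\omega$ that occur, together with $0$, are $\delta_{\mathbf j}$-separated. The Hausdorff--Young inequality therefore gives
\[
\|P_{\mathbf j}\|_4\le\|\hat P_{\mathbf j}\|_{\ell^{4/3}}\le C\,2^{-[\mathbf j]}\delta_{\mathbf j}^{-1}.
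\]
The Littlewood--Paley inequality for products of dyadic blocks \cite{EG}, applied in the variables $y_2,\dots,y_N$, states that $\|P_1\|_4\le C\|(\sum_{\mathbf j}|P_{\mathbf j}|^2)^{1/2}\|_4$. By the triangle inequality in $L^2$, it follows that $\|P_1\|_4^2\le C\sum_{\mathbf j}\|P_{\mathbf j}\|_4^2$. We conclude with \eqref{shapes}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-all}]
Let $s$ be given by \eqref{scale} and put $R=R_s$. We claim that
\begin{equation}\label{claim}
G(\eps)\ge c\,\eps L^{(N-1)/2}\,Y_s(a)^{3/2},
\end{equation}
where $Y_s$ is a convex combination of the functions $\sigma_k^2$, with weights depending only on $\omega$ and $s$.

Suppose first that $|k\cdot\omega|\le R^{-2N}$ for some $k$ with $0<|k|\le R$. Lemma \ref{lem-test}(i) gives $G(\eps)\ge c\,\sigma_k(a)\,\eps R^N$. So \eqref{claim} holds with $Y_s=\sigma_k^2$.

Suppose now that there is no such $k$. For $Q\le R$, the left-hand side of the assumption of Lemma \ref{lem-test}(ii) is at most $C\eps R^{3N+1}\le CR^{1-N}$, so that assumption holds. Furthermore, $c\le\Sigma(\sqrt R)\le\Sigma(R)\le CR^{3N}$. One goes from $\sqrt R$ to $R$ by $\frac14\log_2R$ multiplications by $4$, and one of these steps multiplies $\Sigma$ by a bounded factor. There is thus an even integer $Q\in[2\sqrt R,R/2]$, depending only on $\omega$ and $s$, such that
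\[
\Sigma(2Q)\le C\,\Sigma(Q/2).
\]
Since $\kappa_Q(k)\ge2^{-N}$ for $|k|\le Q/2$,
\[
\sum_i\|P_i\|_2^2\ge4^{-N}\sum_{0<|k|\le Q/2}\frac{|k|^2\sigma_k(a)^2}{r(k)^2(k\cdot\omega)^2}=:4^{-N}\,\Sigma(Q/2)^2\,Y_s(a).
\]
Choose $i$ maximizing $\|P_i\|_2$. H\"older's inequality and Lemma \ref{lem-L4} give
\[
\|P_i\|_1\ge\frac{\|P_i\|_2^3}{C\,\Sigma(2Q)^2}\ge c\,\Sigma(2Q)\,Y_s^{3/2}\ge c\,L^{(N-1)/2}\,Y_s^{3/2}.
\]
Lemma \ref{lem-test}(ii) now gives \eqref{claim}.

By Jensen's inequality and \eqref{negmom}, $\int Y_s^{-3/8}\dd a\le C$. The set where $Y_s^{3/2}<s^{-5}$ therefore has measure at most $Cs^{-5/4}$, and the Borel--Cantelli lemma gives the first assertion. By Fatou's lemma, $\limsup_sY_s>0$ almost everywhere, which gives the second.
\end{proof}

\begin{rem}
Some durations must be excluded in both theorems. Let $N=2$, let $\alpha=\omega_2/\omega_1$ be irrational, and let $a_2\in\Z+\alpha\Z$. By the theorem of Hecke and Ostrowski (see {\rm\cite{Kes}}), the number of points $\alpha,\dots,n\alpha$ in any arc of length $a_2$ is $na_2+O(1)$, uniformly. So $\mathcal N_1$ is bounded, and so is $\mathcal N_2$, because $|\mathcal N_1+\mathcal N_2|\le1$. Letting $\Lambda\to\infty$ in Proposition \ref{prop-upper} gives $\G(\eps)=O(\eps)$.
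\end{rem}

\section{Exact asymptotics: case of two oscillators}\label{sec-two}

In this section $N=2$, and $\alpha:=\omega_2/\omega_1$ is \emph{badly approximable}, that is, $\inf_{q\ge1}q\|q\alpha\|>0$. Equivalently,
\begin{equation}\label{bad}
\nu(k):=|k|\,|k\cdot\omega|\ge c_0>0\qquad\text{for all }k\in\Z^2\setminus\{0\}.
\end{equation}
Let $p_q$ be the integer nearest to $q\alpha$, and put $\beta:=b_1/\omega_1+b_2/\omega_2$.

\begin{thm}\label{thm-two}
Assume {\rm(H1)--(H3)}, $N=2$ and \eqref{bad}. For every $a\in(0,1)^2$,
\begin{equation}\label{exact}
\G(\eps)=\frac{2\beta\eps}{\pi^{5/2}}\Bigg(\sum_{1\le q\le\eps^{-1/2}}\frac{\sin^2(\pi p_qa_1)\sin^2(\pi qa_2)}{q^2\|q\alpha\|^2}\Bigg)^{1/2}+o(\eps\sqrt L).
\end{equation}
For $a$ outside a null set depending only on $\alpha$,
\begin{equation}\label{exact-ae}
\G(\eps)\sim\frac{\beta\eps}{\pi^{5/2}}\Bigg(\sum_{1\le q\le\eps^{-1/2}}\frac1{q^2\|q\alpha\|^2}\Bigg)^{1/2},
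\end{equation}
and the last sum lies between $cL$ and $CL$. For the golden ratio $\alpha=(1+\sqrt5)/2$, formula \eqref{exact-ae} reads
\[
\G(\eps)\sim\beta\,\eps\,\sqrt{\frac{\log(1/\eps)}{15\sqrt5\,\pi\log\alpha}}\,.
\]
\end{thm}

The proof is given at the end of the section, after four auxiliary results. Set $\delta:=\sqrt\eps$ and
\[
d_k:=\frac{|k|\,|\hat\chi(k)|}{|k\cdot\omega|},\qquad \mathcal S_j:=\{k\in\Z^2\;;\;2^j\le|k|<2^{j+1}\}.
\]

\begin{lem}\label{lem-shell}
For $j\ge0$ and $M\ge c_0$,
\[
\#\{k\in\mathcal S_j\;;\;\nu(k)\le M\}\le CM,\qquad\sum_{k\in\mathcal S_j,\ \nu(k)\ge M}\nu(k)^{-2}\le\frac CM .
\]
Moreover, $d_k\le C/\nu(k)+C|\hat\chi(k)|$. In particular, $\sum_{k\in\mathcal S_j}d_k^2\le C$.
\end{lem}

\begin{proof}
By \eqref{bad}, the numbers $2^jk\cdot\omega$, for $k\in\mathcal S_j\cup\{0\}$, are $c_0/4$-separated. This gives the first two bounds. If $|k\cdot\omega|\le\frac12\min(\omega_1,\omega_2)|k|$, then $|k_1|$ and $|k_2|$ are both at least $c|k|$. In that case $|\hat\chi(k)|\le C|k|^{-2}$ and $d_k\le C/\nu(k)$. Otherwise $d_k\le C|\hat\chi(k)|$. Finally, $\sum_k|\hat\chi(k)|^2\le1$.
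\end{proof}

The next lemma shows that the control cannot concentrate the motion at scales larger than $\delta$.

\begin{lem}\label{lem-coupling}
For every $\mu\in\M_\eps$, there are random points $X$ and $X'$ of $\T^2$ such that $X$ has law $\mu$, $X'$ is uniform, and $\operatorname{dist}(X,X')\le C\delta$.
\end{lem}

\begin{proof}
Dirichlet's theorem provides coprime integers $p,q$ with $1\le q\le1/\delta$ and $|q\alpha-p|\le\delta$. By \eqref{bad}, $q\ge c/\delta$. Let $\Phi$ be the flow of a feedback that preserves $\mu$. Take independent variables $y$, $t$, $z$, where $y$ has law $\mu$ and $t,z$ are uniform on $[0,1]$. Set
\[
X:=\Phi_{tq/\omega_1}(y),\qquad X':=y+t(q,p)+(0,z/q).
\]
Then $X$ has law $\mu$, and $\operatorname{dist}(X,X')\le C\eps q+\delta+1/q\le C\delta$. Averaging $e_k(X')$ over $t$ gives zero unless $k$ is a multiple of $(-p,q)$. For a nonzero multiple, averaging over $z$ gives zero. Hence $X'$ is uniform.
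\end{proof}

Let $\eta$ be an even smooth probability density supported in $[-1,1]$. Let $\chi_i$ be the indicator of $[-a_i/2,a_i/2]$, let $\psi_i$ be its convolution with $\delta^{-1}\eta(\cdot/\delta)$, and put $\psi(y):=\psi_1(y_1)\psi_2(y_2)$. By \eqref{bad}, the equation
\begin{equation}\label{cohom}
-\omega\cdot\nabla w=\psi-\bar\chi
\end{equation}
has a smooth solution. The function $P:=-\omega_1\partial_1w$ has mean zero, and
\begin{equation}\label{Phat}
\hat P(k)=\frac{k_1\hat\chi(k)}{k_1+\alpha k_2}\,\rho_k\quad(k\neq0),\qquad\rho_k:=\hat\eta(\delta k_1)\hat\eta(\delta k_2).
\end{equation}
We have $|\rho_k|\le C(1+\delta|k|)^{-3}$ and $|1-\rho_k|\le C\delta|k|$.

\begin{prop}\label{prop-L1}
One has $G(\eps)=\beta\eps\|P\|_1+O(\eps)$.
\end{prop}

\begin{proof}
Let $\mu\in\M_\eps$ be invariant under a feedback $v$. We first show that
\begin{equation}\label{smoothing}
\int(\chi-\psi)\dd\mu=O(\eps).
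\end{equation}
Let $\mathcal C$ be the union of the four squares of side $2\delta$ centred at the corners of $B$. Lemma \ref{lem-coupling} gives $\mu(\mathcal C)\le C\delta^2=C\eps$. With $\xi_i:=\chi_i-\psi_i$, we have
\[
\chi-\psi=\xi_1\xi_2+\xi_1\psi_2+\psi_1\xi_2 .
\]
The first term is bounded and supported in $\mathcal C$. The function $\xi_1$ is supported in the $\delta$-neighbourhoods of $\pm a_1/2$, and it has integral zero on each of them because $\eta$ is even. It thus has a primitive $\Xi_1$ supported in these neighbourhoods, with $|\Xi_1|\le\delta$. Differentiate $\Xi_1\psi_2$ along the flow, which is legitimate except at isolated times since $v_1>0$. By invariance,
\[
\int v_1\xi_1\psi_2\dd\mu=-\int v_2\,\Xi_1\psi_2'\dd\mu .
\]
The right-hand integrand is bounded and supported in $\mathcal C$, and $v_1=\omega_1+O(\eps)$. So $\int\xi_1\psi_2\dd\mu=O(\eps)$. The third term is symmetric, and \eqref{smoothing} follows.

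Next we show that
\begin{equation}\label{replace}
\int|\partial_iw|\dd\mu=\|\partial_iw\|_1+O(1).
\end{equation}
Let $\operatorname{osc}(y)$ be the oscillation of $\partial_iw$ on the disc of centre $y$ and radius $C\delta$. By Lemma \ref{lem-coupling}, the error in \eqref{replace} is at most $\|\operatorname{osc}\|_1$. Apply Poincar\'e's inequality and the embedding $H^2\subset C^0$ on each disc, after scaling, and integrate in $y$. Using Lemma \ref{lem-shell} in the last step,
\[
\|\operatorname{osc}\|_2^2\le C\sum_{m=1}^2\delta^{2m}\|\nabla^m\partial_iw\|_2^2
\le C\sum_{m=1}^2\sum_{k\ne0}\frac{(\delta|k|)^{2m}}{(1+\delta|k|)^6}\,d_k^2\le C .
\]
This proves \eqref{replace}.

Combining \eqref{smoothing}, \eqref{cohom}, \eqref{dual} and \eqref{replace}, we obtain
\[
\mu(B)-\bar\chi\le\eps\big(b_1\|\partial_1w\|_1+b_2\|\partial_2w\|_1\big)+C\eps .
\]
Now take the feedback $v_i=\omega_i+\eps b_i\max(-1,\min(1,\partial_iw))$, and any of its invariant probability measures. For this choice \eqref{dual} is an equality up to $O(\eps)$, so the bound is attained up to $O(\eps)$. Finally, \eqref{cohom} gives $|\omega_2\partial_2w-P|\le1$, and Lemma \ref{lem-LP} concludes the proof.
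\end{proof}

It remains to compute $\|P\|_1$. We use the method of cumulants, as is done for other Diophantine counting problems in \cite{BG}.

\begin{lem}\label{lem-clt}
One has $\|P\|_1=\sqrt{2/\pi}\,\|P\|_2+o(\sqrt L)$.
\end{lem}

\begin{proof}
Fix $M\ge c_0$. Let $P^M$ be the part of $P$ with frequencies in the symmetric set
\[
\mathcal R:=\{k\;;\;0<|k|\le1/\delta,\ \nu(k)\le M\}.
\]
By Lemma \ref{lem-shell}, the coefficients of $P$ are bounded, $\|P\|_2^2\le CL$, and
\begin{equation}\label{tail}
\|P-P^M\|_2^2\le CL/M+C .
\end{equation}

Regard $P^M$ as a real random variable on $\T^2$. Its cumulant of order $m\ge3$ is the sum, over $k^1,\dots,k^m\in\mathcal R$, of $\hat P(k^1)\cdots\hat P(k^m)$ times the joint cumulant of $e_{k^1},\dots,e_{k^m}$. Fix $A>m^2M/c_0$. Suppose that the frequencies split into two non-empty groups, with norms at most $t$ in the first and at least $At$ in the second, for some $t>0$.

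Consider a vanishing subsum of $k^1,\dots,k^m$, and let $l$ be the contribution of the second group to it. The first group contributes $-l$, so $|l|\le mt$. On the other hand, $|l\cdot\omega|\le mM/(At)$. Thus $|l|\,|l\cdot\omega|<c_0$, and $l=0$ by \eqref{bad}. The moment of every subfamily of $e_{k^1},\dots,e_{k^m}$ therefore factorizes over the two groups, and the joint cumulant is zero.

In the remaining tuples, all norms are within a factor $A^m$ of each other. By Lemma \ref{lem-shell}, there are at most $C_{m,M}L$ such tuples. Hence all cumulants of order $m\ge3$ of $P^M/\sqrt L$ tend to zero. Along any sequence $\eps\to0$ on which its variance converges, this variable converges in law, and with all moments, to a centred Gaussian, possibly degenerate. It follows that $\|P^M\|_1=\sqrt{2/\pi}\,\|P^M\|_2+o(\sqrt L)$. We conclude by \eqref{tail}, letting $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-two}]
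We compute $\|P\|_2^2$ from \eqref{Phat}. The frequencies with $k_2=0$ or $|k_1+\alpha k_2|>1/2$ contribute $O(1)$. The others are $\pm(-p_q,q)$ with $q\ge1$. By Lemma \ref{lem-shell} and the bounds on $\rho_k$, replacing $\rho_k$ by the cutoff $q\le1/\delta$ changes the sum by $O(1)$. With $W_q:=(q\|q\alpha\|)^{-2}$, we get
\[
\|P\|_2^2=\frac2{\pi^4}\sum_{1\le q\le1/\delta}W_q\sin^2(\pi p_qa_1)\sin^2(\pi qa_2)+O(1).
\]
Proposition \ref{prop-L1} and Lemma \ref{lem-clt} now give \eqref{exact}.

By Lemma \ref{lem-shell}, the sums of $W_q$ over dyadic intervals are bounded. At the denominators of the convergents of $\alpha$ we have $W_q\ge1$, and these denominators grow at most geometrically. So $\sum_{q\le Q}W_q$ is of order $\log Q$. Consider
\[
X_n(a):=\sum_{q\le2^n}W_q\Big((1-\cos2\pi p_qa_1)(1-\cos2\pi qa_2)-1\Big).
\]
The sequence $(p_q)$ takes each value a bounded number of times. By orthogonality, $\int X_n^2\dd a\le C\sum_{q\le2^n}W_q^2\le Cn$. Hence $X_{m^2}/m^2\to0$ almost everywhere. Since the sums of $W_q$ over dyadic intervals are bounded, the corresponding sum over $q\le Q$ is $o(\log Q)$ for almost every $a$. For such $a$, the product of squared sines in \eqref{exact} can be replaced by $1/4$. This is \eqref{exact-ae}.

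Finally, let $\alpha$ be the golden ratio. The evaluation of $\sum W_q$ is classical \cite{Beck14}, and we recall it. The conjugate of $z_q:=p_q-q\alpha$ in $\mathbb Q(\sqrt5)$ is $z_q+q\sqrt5$. Therefore
\[
W_q=\frac{5}{\operatorname{Norm}(z_q)^2}\,\big(1+O(1/q)\big).
\]
Every nonzero ideal of $\Z[\alpha]$ is principal, and the units are $\pm\alpha^n$, $n\in\Z$. A given nonzero ideal thus equals $(z_q)$ for $\log Q/\log\alpha+O(1)$ values of $q\le Q$. By Lemma \ref{lem-shell}, the ideals of norm larger than $M$ contribute $O(M^{-1}\log Q)$ in total. Using $\zeta_{\mathbb Q(\sqrt5)}(2)=2\pi^4/(75\sqrt5)$, we find
\[
\sum_{q\le Q}W_q\sim5\,\zeta_{\mathbb Q(\sqrt5)}(2)\,\frac{\log Q}{\log\alpha}=\frac{2\pi^4}{15\sqrt5}\,\frac{\log Q}{\log\alpha}.
\]
Taking $Q=\eps^{-1/2}$ gives the stated constant.
\end{proof}

\begin{rem}\label{rem-lock}
Under \eqref{bad}, a feedback in which each $v_i$ depends only on $y_i$ gains at most $C\eps$. Indeed, a change of variable $O(\eps)$-close to the identity turns it into a constant field $\omega'=\omega+O(\eps)$. If $\omega_2'/\omega_1'$ is irrational, the time average of $\chi$ along this field is $\bar\chi$. Otherwise, let $k$ be primitive with $k\cdot\omega'=0$. Then \eqref{bad} gives $|k|^2\ge c/\eps$, and the time average differs from $\bar\chi$ by at most $\sum_{n\ne0}|\hat\chi(nk)|\le C\eps$. A feedback that gains the factor $\sqrt L$ must therefore let one oscillator react to the phase of the other.
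\end{rem}

\section{Conclusion}

For stable oscillators with transverse crossings and typical crisis durations, synchronization lowers the crisis rate by more than any multiple of the control amplitude. The effect is due to the discontinuity of the cost: for a smooth cost on the torus and Diophantine frequencies, \eqref{cohom} has a smooth solution independent of $\eps$, and \eqref{dual} bounds the gain by $C\eps$. Two points are left open. We have not determined the exact powers of $\log\log(1/\eps)$ in Theorem \ref{thm-typical}. We also do not know whether the exponent $(N-1)/2$ of Theorem \ref{thm-all} is attained by some frequency vector when $N\ge3$.

\end{document}
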